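\documentclass[a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Gd}{\Gamma^{\downarrow}}
\newcommand{\Gu}{\Gamma^{\uparrow}}

\begin{document}
\title{\bf Truthful Sponsored Search Auctions with Reset:\\ Few Market Segments or Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sponsored search auction, the clicks that an ad receives depend on which ads surround it and on how far away they are. Models that capture both effects have resisted tight analysis, especially when advertisers are selfish. We study them under the \emph{reset} assumption that emptying a slot never harms the other ads. Our main result concerns multiplicative externalities in which every ad has its own effect on each of a constant number of market segments, and the user's attention follows an arbitrary pattern over the slots. There, every deterministic approximation algorithm can be turned into a \emph{deterministic} truthful mechanism, at the price of a factor $1-\varepsilon$ in welfare and a quasi-polynomial factor in time. This yields a deterministic truthful quasi-polynomial time approximation scheme when the user remembers the last $c$ slots, for every $c$. We then allow arbitrary externalities within a window of constant size, and give a polynomial-time mechanism that is truthful in expectation and $(1-1/e-\varepsilon)$-approximate. For large constant windows this ratio is optimal unless $P=NP$, already for pairwise externalities.
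\end{abstract}

\section{Introduction}
A search engine that runs a sponsored search auction (SSA) has to predict the click through rate (CTR) of every ad it displays. The prediction is complicated by \emph{externalities}: an ad loses clicks to its neighbors. The best understood description of this effect is the \emph{cascade} model \cite{AFMP,KM}, where each ad discounts all the ads below it by the same factor. Kempe and Mahdian \cite{KM} give a constant approximation and a quasi-polynomial time approximation scheme (QPTAS) for the version with slot-dependent prominences. The model leaves out two things. The influence of an ad depends on its distance from the ad it affects \cite{JS}, and also on whether the two compete for the same customers.

Fotakis, Krysta and Telelis \cite{FKT} account for both with a \emph{window} of $c$ slots and a \emph{contextual graph} on the ads. Their main approximation results are for positive externalities. Gatti, Rocco, Serafino and Ventre \cite{GRSV} regard that model as too rich for tight results, and introduce more structured models of negative externalities. They also introduce \emph{reset}: a slot may be filled with neutral content that shields the ads around it. Their contextual model with reset, FNE$_{aa}(c)$-r, is APX-hard, and leaving every other slot empty gives a truthful $1/2$-approximation. They close by asking for a better understanding of the role of reset. (They also state an exact algorithm for a model with a constant window and no contextual graph, which we do not use.)

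Incentives are a separate obstacle. Two of the approximation algorithms in \cite{GRSV} are shown there not to be monotone, and no black-box reduction from algorithms to truthful mechanisms exists for general single-parameter problems \cite{CIL}. The published constant-factor mechanisms for cascades are randomized \cite{GR,JGC,Liu} or assume equal prominences \cite{FG}. Other work treats externalities that depend on the positions alone \cite{AWZ}, page-wide conflicts \cite{CHHS}, or gap rules between a few types of ads, where all ads of a type exert the same externality \cite{types}.

\subsection{Our contribution}
We show that, with reset, rich models of externalities admit truthful mechanisms that essentially match the best algorithms. It suffices to bound either the number of market segments or the window. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
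\hline
\textbf{Model with reset} & \textbf{Truthful ratio} & \textbf{Mechanism} & \textbf{Hardness}\\ \hline
$O(1)$ segments, any page & $(1-\varepsilon)\alpha$ & deterministic$^\star$ & \\ \hline
$O(1)$ segments, any window $c$ & $1-\varepsilon$ & deterministic$^\star$ & \\ \hline
any externalities, $c=O(1)$ & $1-1/e-\varepsilon$ & randomized & $1-1/e+\varepsilon$ (large $c$)\\ \hline
\end{tabular}
\caption{Our results. Here $\alpha$ is the ratio of any given deterministic algorithm. Mechanisms marked `$\star$' take quasi-polynomial time (and, in the first row, quasi-polynomially many calls to the algorithm). The randomized one takes polynomial time and is truthful in expectation.}\label{tab}
\end{table}

In our first model, advertisers belong to $d$ \emph{segments}, such as price brackets. Every ad has its own, arbitrary, effect on each segment. The \emph{page} says how strongly each slot is felt from each other slot, so it can express windows, fading memory, backward externalities and two-dimensional layouts. For constant $d$, we convert any deterministic $\alpha$-approximate algorithm into a deterministic truthful $(1-\varepsilon)\alpha$-approximate mechanism with quasi-polynomial overhead (Theorem~\ref{thm:red}). For pages given by a window we supply the algorithm, and obtain a deterministic truthful QPTAS for every $c$ (Theorem~\ref{thm:window}). In particular, the ratio $1/2$ of \cite{GRSV} becomes $1-\varepsilon$ whenever the matrix of the contextual graph has a constant number of distinct columns.

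Rounding the input is not enough for this. When a bid increases, the optimum of the rounded instance may give the bidder a larger rounded CTR and a smaller true one. We round the \emph{true} CTR instead, on a grid that depends on the advertiser. To optimize this objective exactly, we have to know on which side of each grid point a CTR falls, although it depends on many ads that are yet to be chosen. Reset lets us set aside a few ads and then slide all the others along their quantiles. This moves every CTR through a sequence of disjoint intervals, few of which can contain a grid point. The idea is related to linear grouping \cite{FL}, and to the use of bid-independent rounding in monotone approximation schemes for winner selection \cite{BKV}. To our knowledge, its use to certify CTRs is new.

Our second model puts no restriction on the externalities besides reset and a constant window. We give a mechanism that is truthful in expectation and $(1-1/e-\varepsilon)$-approximate (Theorem~\ref{thm:lp}). It applies to FNE$_{aa}(c)$-r with any contextual graph, and to negative pairwise externalities in the style of \cite{FKT}. For the latter we prove that $1-1/e$ is the best possible ratio as $c$ grows (Theorem~\ref{thm:hard}). The tools in this part are known: the rounding of \cite{FGMS}, the decomposition of \cite{CV,LS} and the hardness of maximum coverage \cite{Feige}. Some bound on segments or memory is necessary, since the pairwise model with neither contains Maximum Clique.

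\section{Model}
There are $N$ ads and $K$ slots. Ad $i$ has a public quality $q_i\in[0,1]$ and a private value $v_i\ge0$ per click, and we set $w_i=q_iv_i$. An allocation $\theta$ assigns to each slot $m\in[K]$ an ad $\theta(m)$ or the symbol $\bot$, in which case the slot is \emph{empty}. No ad appears twice, and $\theta(m)=\bot$ for $m\notin[K]$. If $\theta(m)=i$ then $CTR_i(\theta)=q_i\Gamma_m(\theta)$, where the public function $\Gamma_m(\theta)\in[0,1]$ describes the externalities. Ads that are not displayed have CTR zero. The social welfare is $SW(\theta)=\sum_iv_iCTR_i(\theta)$, and its maximum is $OPT$. An algorithm is $\alpha$-approximate if it always attains $\alpha\cdot OPT$. All inputs are rational. All our models satisfy:
\begin{quote}
\emph{Reset.} Emptying a slot does not decrease $\Gamma_m$ for any other occupied slot $m$.
\end{quote}

The \emph{first model}, SNE$(d)$-r, has segmented negative externalities. Ad $i$ belongs to a segment $\sigma(i)\in[d]$, and $\sigma(\bot)=0$. It has $D=d(d+1)$ \emph{coordinates} $\gamma_i(u,t)\in[0,1]$, for $0\le u\le d$ and $t\in[d]$. The coordinate $\gamma_i(u,t)$ is the discount that $i$ imposes on ads of segment $t$ when the slot just below $i$ holds segment $u$. We require $\gamma_i(0,t)\ge\gamma_i(u,t)$ and set $\gamma_\bot\equiv1$. A \emph{page} consists of prominences $\Lambda_m\in[0,1]$, with $\Lambda_1=1$, and attention weights $\kappa_{l,m}\in[0,1]$. Then
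\begin{equation}\label{eq:model}
\Gamma_m(\theta)=\Lambda_m\prod_{l\ne m}\Big(1-\kappa_{l,m}+\kappa_{l,m}\,\gamma_{\theta(l)}\big(\sigma(\theta(l+1)),\sigma(\theta(m))\big)\Big).
\end{equation}
Reset holds, because emptying slot $l$ can only increase the factors of slots $l$ and $l-1$. A page \emph{has window $c$} if $\kappa_{l,m}=1$ for $m-c\le l<m$ and $\kappa_{l,m}=0$ otherwise.

Two special cases on such pages are of particular interest. Let $\gamma_{i,j}$ be the weights of a contextual graph, equal to $1$ when $i$ or $j$ is $\bot$. The model FNE$_{aa}(c)$-r of \cite{GRSV} and the \emph{pairwise} model FNE$_{pw}(c)$-r are defined, respectively, by
\[
\Gamma_m(\theta)=\Lambda_m\prod_{l=m-c}^{m-1}\gamma_{\theta(l),\theta(l+1)}
\qquad\text{and}\qquad
\Gamma_m(\theta)=\Lambda_m\prod_{l=m-c}^{m-1}\gamma_{\theta(l),\theta(m)}.
\]
Both have the form (\ref{eq:model}) if $\gamma_{i,j}$ depends on $j$ only through $\sigma(j)$. The cascade model is the pairwise model with $d=1$ and $c=K$.

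In the \emph{second model}, NE$(c)$-r, $\Gamma_m(\theta)$ is any polynomial-time computable function of $m$ and $\theta(m-c),\dots,\theta(m+c)$ that satisfies reset. It contains FNE$_{aa}(c)$-r and FNE$_{pw}(c)$-r for all contextual graphs.

\subsection{Mechanism design}
A mechanism maps bids to an allocation and to payments $P_i$. Advertiser $i$ has utility $v_iCTR_i-P_i$. The mechanism is \emph{truthful} if bidding $v_i$ always maximizes this utility, and \emph{truthful in expectation} if it maximizes its expectation over the coins of the mechanism. An allocation rule is \emph{monotone} if $CTR_i$ is non-decreasing in the bid of $i$. A monotone rule is truthful with the payments
\begin{equation}\label{eq:pay}
P_i(\mathbf v)=v_i\,CTR_i(\mathbf v)-\int_0^{v_i}CTR_i(z,\mathbf v_{-i})\,dz,
\end{equation}
and truthful bidders then have non-negative utility \cite{Myerson,AT}. The payments can be collected per click.

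\section{From Algorithms to Deterministic Mechanisms for SNE$(d)$-r}\label{sec:red}
We call a quantity \emph{polylogarithmic} if it is $(\log(N+K))^{O(1)}$, where the constants may depend on $d$ and $\varepsilon$. We call it \emph{quasi-polynomial} if it is at most the exponential of a polylogarithmic quantity times a polynomial in the input length.

\begin{theorem}\label{thm:red}
Fix $d$ and $\varepsilon>0$. Let $\mathcal A$ be a deterministic algorithm that is $\alpha$-approximate for the instances of SNE$(d)$-r on a given page. Then these instances admit a deterministic truthful $(1-\varepsilon)\alpha$-approximate mechanism that runs in quasi-polynomial time, counting a call to $\mathcal A$ as one step. The mechanism calls $\mathcal A$ only on instances of polynomial size whose ads are copies of polylogarithmically many ads.
\end{theorem}

Assume $\varepsilon\le1$ and fix $\eta\le\varepsilon/14$ with $1/\eta$ an integer. We use the parameters
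\[
R=8/\eta,\qquad \beta=1-\eta/R,\qquad L=\lceil\ln(K/\eta)\rceil,\qquad H=RL/\eta+R.
\]

\subsection{The mechanism}
We first color the ads without looking at the bids. A \emph{box} is the set of all the ads of one segment whose $D$ coordinates lie in $D$ given intervals (open, closed or half-open). There are at most $d(N+1)^{2D}$ boxes.

\begin{lemma}\label{lem:color}
For some $G_0=O(\log (N+1))$, one can compute in polynomial time a coloring $\chi:[N]\to\{0,\dots,R-1\}$ such that every box $Y$ with $|Y|\ge G_0$ has at most $\eta|Y|/4$ ads of each color.
\end{lemma}
\begin{proof}
Color the ads independently and uniformly. The number $X$ of ads of a given color in $Y$ satisfies $\mathbb E[2^X]\le e^{|Y|/R}$, so $\mathbb E[2^{X-2|Y|/R}]\le(e/4)^{|Y|/R}$. For a suitable $G_0$, these expectations sum to less than $1$ over all colors and all boxes with $|Y|\ge G_0$. The method of conditional expectations finds a coloring for which the sum is less than $1$. Then always $X\le2|Y|/R=\eta|Y|/4$.
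\end{proof}

The \emph{grid points} are the numbers $\beta^k$ with $0\le k<H$, and $\beta^k$ has color $k\bmod R$. Let $\rho_i(x)$ be the largest grid point of color $\chi(i)$ that is at most $x$, or $0$ if there is none. The function $\rho_i$ is non-decreasing and $\rho_i(x)\le x$. Since $\beta^{RL/\eta}\le\eta/K$, we also have
\begin{equation}\label{eq:rho}
\rho_i(x)\ge\beta^Rx\ge(1-\eta)x\qquad\text{for }\eta/K\le x\le1.
\end{equation}
The \emph{score} of an allocation $\theta$ is the sum of $w_{\theta(m)}\rho_{\theta(m)}(\Gamma_m(\theta))$ over the occupied slots. It is at most $SW(\theta)$. The mechanism returns the allocation of maximum score in a bid-independent \emph{range}, breaking ties lexicographically.

\begin{lemma}\label{lem:mono}
For every bid-independent range, this rule is monotone. The payments (\ref{eq:pay}) can be computed with $O(NH)$ evaluations of the rule.
\end{lemma}
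\begin{proof}
Assume $q_i>0$, as otherwise $CTR_i=0$. Let $\theta,\theta'$ be the outputs for the bids $v_i<v_i'$, with the other bids fixed. Let $x,x'$ be the values of $\Gamma$ at the slot of $i$ in $\theta,\theta'$, taken to be $0$ if $i$ is not displayed. Adding the two optimality conditions gives $\rho_i(x')\ge\rho_i(x)$. If the inequality is strict, then $x'>x$. If it is an equality, the difference between the scores of $\theta$ and $\theta'$ does not depend on the bid of $i$. Both allocations are then optimal for both bids, and the tie-breaking gives $\theta=\theta'$.

The maximum score is a convex piecewise linear function of $v_i$ with at most $H+1$ slopes, and each evaluation of the rule gives a supporting line. Intersecting supporting lines finds all the breakpoints in $[0,v_i]$ with $O(H)$ evaluations. By the first part, the output is constant between breakpoints, so the integral can be computed exactly.
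\end{proof}

The range is described by templates. A \emph{template} specifies which slots are empty. For every other slot $l$ it specifies a segment, $d$ closed intervals $I_{l,1},\dots,I_{l,d}$, and a set $A_l$ of ads of that segment. We require $\gamma_i(u_l,t)\in I_{l,t}$ for all $i\in A_l$ and $t\in[d]$. Here the \emph{context} $u_l$ is the segment specified for slot $l+1$, or $0$ if that slot is empty. An allocation \emph{fits} the template if it has the same empty slots and $\theta(l)\in A_l$ for the others.

Substituting the lower and the upper endpoints of the intervals in (\ref{eq:model}) gives numbers $\lo_m\le\hi_m$. Every allocation that fits satisfies $\lo_m\le\Gamma_m(\theta)\le\hi_m$. Note that if slot $m$ has segment $t$, then $\lo_m$ and $\hi_m$ depend only on the intervals $I_{l,t}$ with that index $t$.

Slot $m$ is \emph{hit} if $(\lo_m,\hi_m]$ contains a grid point. Ad $i$ is \emph{safe} in slot $m$ if this interval contains no grid point of color $\chi(i)$. In that case $\rho_i$ is constant on $[\lo_m,\hi_m]$. Given a family of templates, the range consists of the empty allocation and of all the allocations that fit some template of the family with every ad safe in its slot.

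For one template, the score of such an allocation is $\sum_mw_{\theta(m)}\rho_{\theta(m)}(\lo_m)$. Maximizing it is a maximum weight bipartite matching problem, in which all occupied slots must be matched. The lexicographically first optimum is found by fixing the slots one at a time. It therefore remains to construct a bid-independent family of quasi-polynomial size whose range always contains an allocation of high score.

\subsection{The family of templates}\label{sec:family}
Let $\delta=\eta/(R(L+2))$. Define $e_0=0$, $e_{k+1}=\lfloor(1+\delta)e_k\rfloor+1$ and $b_k=(1-\delta/K)^{e_k}$. Stop at the first index $J$ with $b_J\le\delta\eta/K^2$. Then $J$ is polylogarithmic and the $b_k$ have polynomial length. We round each coordinate down, or up, to the set $\{b_0,\dots,b_J,0\}$. Let $\Gd_m$ and $\Gu_m$ be the resulting versions of (\ref{eq:model}). Rounding preserves the condition $\gamma_i(0,t)\ge\gamma_i(u,t)$, and hence reset. For $\Gu_m$ we use the upper end of the half-open bucket $[b_{k+1},b_k)$ or $[0,b_J)$ containing the coordinate, and we leave coordinates equal to $1$ unchanged. In this way $\Gu_m$ is determined by the coordinates rounded down.

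\begin{lemma}\label{lem:round}
If $\Gu_m(\theta)\ge\eta/K$, then $\Gd_m(\theta)\ge\beta\,\Gu_m(\theta)$.
\end{lemma}
\begin{proof}
Consider one factor $\phi(x)=1-\kappa+\kappa x$ of (\ref{eq:model}). The function $\psi(a)=-\ln\phi(e^{-a})$ is concave, non-decreasing and $1$-Lipschitz, and $\psi(0)=0$. Suppose the two roundings are $b_k=e^{-a}$ and $b_{k+1}=e^{-a'}$. Then $a'\le(1+\delta)a+2\delta/K$, and so $\psi(a')-\psi(a)\le\delta\psi(a)+2\delta/K$. Suppose instead that they are $b_J$ and $0$. Since $\phi(b_J)\ge\eta/K$, we have $\phi(b_J)-\phi(0)\le b_J\le(\delta/K)\phi(b_J)$, and the logarithm of the ratio is at most $2\delta/K$. Summing over the factors,
\[
\ln(\Gu_m/\Gd_m)\le\delta\ln(1/\Gu_m)+2\delta\le\delta(L+2)=\eta/R\le\ln(1/\beta).\qedhere
\]
\end{proof}

A \emph{kind} consists of a segment, $D$ rounded-down coordinates satisfying the condition above, and a weight of the form $(1-\eta)^k\ge(1-\eta)\eta/K$. The number $Q$ of kinds is polylogarithmic. A \emph{histogram} gives a number of ads of each kind, between $1$ and $N$ in total. It defines a \emph{rounded instance}, with unit qualities and with the weights as values. A \emph{word} assigns a kind or $\bot$ to each slot. It determines the values $\Gd_m$ and $\Gu_m$.

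We also need thresholds $\tau_0<\tau_1<\dots<\tau_{1/\eta}$. Let $\tau_0=1$. Given $\tau_j$, define the following numbers, whose dependence on $j$ we leave implicit:
\begin{gather*}
r=HQ\tau_j/\eta,\qquad M=dr/\eta,\qquad G=G_0+2Q\tau_j,\\
X=2Qd(d+1)(M+r)^d,\qquad Z=G(2X+1)^D,\qquad \tau_{j+1}=(d+1)(M+r)^d(2Z+3)/\eta.
\end{gather*}
All of them are polylogarithmic. For every histogram we perform the following steps, breaking ties in a fixed way.
\begin{enumerate}
\item Run $\mathcal A$ on the rounded instance. Take the better of its output and the allocation that shows only a heaviest ad, in slot $1$. Regard the result as a word.
\item Empty all the slots with $\Gd_m<\eta/K$. The \emph{worth} of a remaining slot is its weight times its value of $\Gd_m$ at the end of this step. Worths are not updated afterwards.
\item Choose $j<1/\eta$ such that the kinds occupying more than $\tau_j$ and at most $\tau_{j+1}$ slots have at most an $\eta$ fraction of the total worth. Empty their slots. A kind that occupies at most $\tau_j$ slots is \emph{small}, and one that occupies more than $\tau_{j+1}$ is \emph{large}.
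\item For each large kind, occupying $\nu$ slots say, empty its $\lceil4\eta\nu\rceil$ slots of least worth. The word is now final, and so are the contexts.
\item A \emph{class} is the set of slots with a given large kind and a given context. Divide each class, of size $z$ say, into $M^d$ \emph{bundles} of at most $\lceil z/M^d\rceil$ slots, indexed by $\mathbf k\in[M]^d$.
\end{enumerate}
We then add to the family all the templates of the following form. The empty slots and the segments are those of the final word. Each slot $l$ of a small kind is \emph{pinned} to an arbitrary ad $i$ of its segment: $A_l=\{i\}$ and $I_{l,t}=\{\gamma_i(u_l,t)\}$. Each bundle receives $d$ arbitrary intervals whose endpoints are coordinates of ads. All the slots $l$ of the bundle use these intervals, and $A_l$ is the set of all the ads of the right segment that satisfy them.

There are at most $(N+1)^Q$ histograms. Each has at most $Q\tau_j$ pinned slots and at most $Q(d+1)M^d$ bundles. The family thus has quasi-polynomial size, and it does not depend on the bids.

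\subsection{Approximation guarantee}
\begin{proposition}\label{prop:range}
For all bids, the range contains an allocation of score at least $(1-14\eta)\alpha\cdot OPT$.
\end{proposition}
\begin{proof}
We may assume that $\max_iw_i=1$, by scaling. Then $OPT\ge1$. Give a kind to every ad with $w_i\ge\eta/K$, by rounding its coordinates and $w_i$ down. We consider the templates generated by the resulting histogram.

\smallskip\noindent\emph{The word.} In an optimal allocation, the ads without a kind contribute at most $\eta$. So do the slots with $\Gamma_m<\eta/K$. By reset and Lemma~\ref{lem:round}, the optimum of the rounded instance is at least $(1-2\eta)(1-\eta)\beta\cdot OPT\ge(1-4\eta)OPT$. The word of Step~1 attains an $\alpha$ fraction of this optimum, and it also attains at least $1$. Steps 2, 3 and 4 therefore lose fractions of at most $\eta$, $\eta$ and $5\eta$. The final word has total worth
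\[
W\ge(1-11\eta)\alpha\cdot OPT.
\]
By reset, each of its occupied slots has $\Gd_m\ge\eta/K$, and its worth is at most its weight times $\Gd_m$.

\smallskip\noindent\emph{The trees.} Pin the slots of the small kinds to distinct ads of those kinds. To a class of size $z$ we allot $(M+r)^dp$ ads of its kind, where
\[
p=\big\lceil(\lceil z/M^d\rceil+Z)/(1-\eta)\big\rceil .
\]
Different classes can be given disjoint sets of ads. Indeed, $(1+r/M)^d/(1-\eta)\le1+3\eta$. So the at most $d+1$ classes of a kind that occupied $\nu>\tau_{j+1}$ slots before Step~4 need at most
\[
(1+3\eta)(1-4\eta)\nu+(d+1)(M+r)^d(2Z+3)\le\nu
\]
ads, and at least $\nu$ ads of that kind exist.

Arrange the ads of a class with context $u$ in a tree of depth $d$. The root contains all of them. A node at depth $t-1$ sorts its ads by increasing $\gamma_i(u,t)$ and splits them into $M+r$ consecutive children of equal size. The \emph{interval} of a child is the smallest closed interval that contains the values $\gamma_i(u,t)$ of its ads. The leaves have $p$ ads each and are indexed by $[M+r]^d$.

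A \emph{shift} is a vector $\mathbf s\in\{0,\dots,r-1\}^d$. It defines a template in our family: in every class, bundle $\mathbf k$ receives the intervals of the $d$ nodes on the path to leaf $\mathbf k+\mathbf s$. Different bundles get different leaves, and the ads of a leaf belong to $A_l$ for every slot $l$ of its bundle.

All the endpoints used for a slot are coordinates of ads of the kind of that slot. Hence $\Gd_m\le\lo_m\le\hi_m\le\Gu_m$. By Lemma~\ref{lem:round}, $\hi_m\le\lo_m/\beta$. Thus $(\lo_m,\hi_m]$ contains at most one grid point, and \emph{at most one color is unsafe in each slot}.

\smallskip\noindent\emph{A good shift.} Fix a slot $m$, say of segment $t$, and fix all the components of $\mathbf s$ except $s_t$. For a slot $l$ in bundle $\mathbf k$, the interval $I_{l,t}$ is that of the node $(k_1+s_1,\dots,k_t+s_t)$. Increasing $s_t$ by one replaces this node with its next sibling, so the new lower endpoint is at least the old upper endpoint. For a pinned slot, $I_{l,t}$ is a single point that does not move. As (\ref{eq:model}) is non-decreasing in each coordinate,
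\[
\hi_m(s_t)\le\lo_m(s_t+1).
\]
The $r$ intervals $(\lo_m(s_t),\hi_m(s_t)]$ are therefore pairwise disjoint, and at most $H$ of them contain a grid point. So a uniformly random shift hits slot $m$ with probability at most $H/r$.

It follows that some pinned slot is hit with probability at most $Q\tau_jH/r=\eta$. The expected worth of the hit slots is at most $\eta W$, so it exceeds $2\eta W$ with probability at most $1/2$. We fix a shift for which no pinned slot is hit and the hit slots have worth at most $2\eta W$.

\smallskip\noindent\emph{Filling the slots.} We cannot simply empty the hit slots, because this would move the intervals of the other slots. We have to fill them with safe ads instead.

The intervals of all the trees have at most $X$ endpoints. Call two ads equivalent if they have the same segment and each of their coordinates compares in the same way (smaller, equal or larger) with each endpoint. We call the equivalence classes \emph{atoms}. Atoms are boxes, and each segment has at most $(2X+1)^D$ of them. For a slot $l$ that is not pinned, $A_l$ is a union of atoms. An atom is \emph{big} if it has at least $G$ ads.

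From each leaf $P$, remove all the ads that are not in big atoms. For every big atom $Y$, also remove $\lceil\eta|P\cap Y|\rceil$ ads of $P\cap Y$. This removes at most $\eta p+Z$ ads, so at least $\lceil z/M^d\rceil$ remain. Fill each bundle with remaining ads of its leaf. Together with the pinned ads, this gives an allocation that fits the template and has an ad of the prescribed kind in every occupied slot.

A big atom $Y$ contains at most $Q\tau_j\le|Y|/2$ pinned ads, and at least an $\eta$ fraction of its other ads are not displayed. So it has at least $\eta|Y|/2$ ads that are not displayed.

We now process the hit slots one at a time. Let $m$ be a hit slot. It is not pinned, so its ad lies in a big atom $Y\subseteq A_m$. By Lemma~\ref{lem:color}, at most $\eta|Y|/4$ ads of $Y$ are unsafe in slot $m$. Hence some ad of $Y$ is safe in $m$ and not displayed, and we put it in place of the current one. The number of displayed ads of each atom stays the same, so the process can always continue.

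The final allocation fits the template and all its ads are safe, so it belongs to the range. Every slot that is not hit still has an ad of its prescribed kind, and $\Gamma_m\ge\Gd_m\ge\eta/K$ there. By (\ref{eq:rho}), the score is at least $(1-\eta)(1-2\eta)W\ge(1-14\eta)\alpha\cdot OPT$.
\end{proof}

Theorem~\ref{thm:red} follows from Lemma~\ref{lem:mono}, the bound on the size of the family, and Proposition~\ref{prop:range}, because the welfare of an allocation is at least its score.

\section{SNE$(d)$-r Has a Truthful QPTAS for Every Window}
\begin{theorem}\label{thm:window}
Fix $d$ and $\varepsilon>0$. On pages with window $c$, where $c\in[K]$ is part of the input, SNE$(d)$-r has a deterministic truthful $(1-\varepsilon)$-approximate mechanism that runs in quasi-polynomial time. In particular, so do FNE$_{aa}(c)$-r and FNE$_{pw}(c)$-r when $\gamma_{i,j}$ depends on $j$ only through one of $d$ segments.
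\end{theorem}

We use the shifting technique of \cite{HM}, here and in the next section. Let $1/\eta$ be an integer, and cut the page into \emph{stretches} of $c$ consecutive slots (the last may be shorter). For an \emph{offset} $o\in\{0,\dots,1/\eta-1\}$, empty the stretches whose index is congruent to $o$ modulo $1/\eta$. The remaining slots form \emph{blocks} of fewer than $1/\eta$ stretches each. The CTRs in a block do not depend on the other blocks. By reset, the best allocation that respects a uniformly random offset has expected welfare at least $(1-\eta)OPT$.

By Theorem~\ref{thm:red}, the next proposition suffices to prove Theorem~\ref{thm:window}.

\begin{proposition}
On a page with window $c$, if the ads are copies of $Q$ different ads, a $(1-\eta)$-approximate allocation can be computed in time $(K+1)^{O(Qd/\eta)}$ times a polynomial in the input length.
\end{proposition}
\begin{proof}
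We solve the problem exactly for each offset. It is enough to find, for each block and each vector in $\{0,\dots,K\}^Q$, the best way to fill the block with exactly those numbers of copies. A dynamic program over the blocks, whose state is the vector of copies used so far, then combines the results.

Consider one block. The \emph{symbol} of a slot is the pair formed by its ad (one of the $Q$, or $\bot$) and the segment of the next slot. For each stretch, guess its first symbol and the number of occurrences of each symbol in it. Then, for $k=1,\dots,c$, choose the $k$-th symbol of all the stretches at once. The state records, for each stretch, its latest symbol and the number of occurrences of each symbol so far. A transition is allowed if each new ad has the segment announced by the preceding symbol and no guessed number is exceeded.

The window of the $k$-th slot of a stretch consists of the first $k-1$ slots of that stretch and of the slots $k,\dots,c$ of the previous one. For the first stretch of the block, the latter are empty or outside the page. The symbol counts of the first part are in the state. Those of the second part are the guessed totals minus the counts in the state. These counts and the segment of the new ad determine the product in (\ref{eq:model}), so the welfare of each transition is known.

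At the end we check that the counts equal the guesses. We also check that the last symbol of each stretch announces the segment that begins the next stretch, or $0$ at the end of the block. The number of guesses and states is $(K+1)^{O(Qd/\eta)}$.
\end{proof}

\section{The Approximation Threshold of NE$(c)$-r Tends to $1-1/e$}
\subsection{Approximation mechanism}
\begin{theorem}\label{thm:lp}
For fixed $c$ and $\varepsilon>0$, NE$(c)$-r has a polynomial-time mechanism that is truthful in expectation and has expected welfare at least $(1-1/e-\varepsilon)OPT$.
\end{theorem}
\begin{proof}
Take $\eta\le\min\{\varepsilon,1\}/2$ and choose an offset uniformly at random. A \emph{pattern} for block $b$ is an allocation $S$ that uses only the slots of $b$. There are at most $(N+1)^{c/\eta}$ patterns per block. Let $\pi_i(y)=\sum_{b,S}y_{b,S}CTR_i(S)$, and let $y^*$ maximize $\sum_iv_i\pi_i(y)$ subject to
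\[
\sum_Sy_{b,S}\le1\quad\forall b,\qquad\sum_{b}\sum_{S\ni i}y_{b,S}\le1\quad\forall i,\qquad y\ge0.
\]
The expected optimum of this LP is at least $(1-\eta)OPT$. Fix a rational $\zeta$ with $1-1/e-\eta\le\zeta<1-1/e$. We will compute a lottery whose vector of expected CTRs is exactly $\mathbf z=\zeta\pi(y^*)$. The mechanism then maximizes the expected welfare exactly over a bid-independent set of CTR vectors. It is thus truthful in expectation with the VCG payments of the LP multiplied by $\zeta$, and it has the stated ratio.

We claim that for every rational vector $\mu$, of arbitrary signs, one can find in polynomial time an allocation $\theta$ with
\begin{equation}\label{eq:oracle}
\sum_i\mu_iCTR_i(\theta)\ge(1-1/e)\sum_i\max\{\mu_i,0\}\,\pi_i(y^*).
\end{equation}
Let each block $b$ independently draw pattern $S$ with probability $y^*_{b,S}$, and the empty pattern otherwise. Let $Y_{b,i}$ be the CTR of ad $i$ in the pattern of $b$. For every $i$ with $\mu_i>0$, keep only a copy of $i$ that maximizes $Y_{b,i}$. Empty all the other slots. By reset, each such $i$ has CTR at least $\max_bY_{b,i}$. For $x\ge0$ we have $\sum_b\Pr[Y_{b,i}>x]\le1$, and hence
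\[
\Pr[\max_bY_{b,i}>x]\ge1-e^{-\sum_b\Pr[Y_{b,i}>x]}\ge(1-1/e)\sum_b\Pr[Y_{b,i}>x].
\]
Integrating over $x$ gives $\mathbb E[\max_bY_{b,i}]\ge(1-1/e)\pi_i(y^*)$. These expectations can be computed exactly, also after conditioning on the patterns of some blocks. Fixing the blocks one at a time proves the claim.

Now consider the system of inequalities $\mu\cdot\mathbf z\ge1$ and $\mu\cdot CTR(\theta)\le1$ for all $\theta$. If $\mu\cdot\mathbf z\ge1$, then (\ref{eq:oracle}) yields a violated inequality, since $\zeta<1-1/e$. As in \cite{CV,LS}, the ellipsoid method therefore finds polynomially many allocations whose inequalities already make the system infeasible. By Farkas' lemma, $\mathbf z=\sum_\theta\lambda_\theta CTR(\theta)$ for some $\lambda\ge0$ supported on these allocations with $\sum_\theta\lambda_\theta<1$. We find $\lambda$ by linear programming and give the remaining probability to the empty allocation.
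\end{proof}

\subsection{Hardness}
\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$ and every sufficiently large constant $c$, it is NP-hard to approximate FNE$_{pw}(c)$-r within $1-1/e+\varepsilon$. This holds even if the contextual graph is symmetric with weights in $\{0,1\}$, and all values, qualities and prominences equal $1$.
\end{theorem}

We use Feige's theorem on maximum coverage \cite[Theorem 5.3]{Feige}. For every $\eta>0$ there are constants $s,f\ge2$ for which the following problem is NP-hard. We are given $n$ elements, an integer $k\le n$, and a family of sets of size at most $s$, with each element in at least one and at most $f$ sets. We must distinguish the case in which $k$ sets cover all the elements from the case in which no $k$ sets cover more than $(1-1/e+\eta)n$. (The bounds $s$ and $f$ come from the construction in \cite{Feige}, whose parameters depend only on $\eta$.)

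A contextual graph records only which pairs of ads are compatible, so we need its large cliques to correspond to sets. We achieve this by taking many copies of each set. A similar purpose is served by the coverage instances of large girth in \cite{CKL}.

\begin{proof}
Let $\eta=\min\{\varepsilon,1\}/5$ and $B=\lceil2f^2s/\eta\rceil$. For each element $a$, give the sets that contain it distinct indices $\iota(a,S)\in[f]$. The ads are the $nB^f$ pairs $(a,\mathbf x)$ with $\mathbf x\in[B]^f$. For a set $S$ and $b\in[B]$, the \emph{star} $(S,b)$ consists of the ads $(a,\mathbf x)$ with $a\in S$ and $x_{\iota(a,S)}=b$. Each ad lies in at most $f$ stars. A star has at most $\ell=sB^{f-1}$ ads, and two different stars share at most $sB^{f-2}$. Set $\gamma_{i,j}=1$ if $i$ and $j$ lie in a common star, and $\gamma_{i,j}=0$ otherwise. Let $c\ge2\ell/\eta$ and $K=kB(c+\ell)$.

Suppose that $k$ sets cover all the elements. Their $kB$ stars cover all the ads. Display these stars one after another, omitting repeated ads and leaving $c$ empty slots after each star. The welfare is $nB^f$.

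Suppose now that no $k$ sets cover more than $(1-1/e+\eta)n$ elements. In any allocation, the welfare is the number of ads with CTR $1$. Such ads within $c+1$ consecutive slots form a clique of the contextual graph. So they are covered by $\lceil K/(c+1)\rceil\le(1+\eta)kB$ cliques.

Let $C$ be a clique that is not contained in a star, and pick $i\in C$. Every ad of $C$ lies in one of the at most $f$ stars of $i$. For each such star $T$, pick $i_T\in C\setminus T$. Every ad of $C\cap T$ also lies in one of the at most $f$ stars of $i_T$, and these differ from $T$. Hence $|C|\le f^2sB^{f-2}$. Together, such cliques cover at most $2kf^2sB^{f-1}\le\eta nB^f$ ads.

The other cliques are contained in at most $(1+\eta)kB$ stars. By averaging, these cover at most $1+\eta$ times as many ads as the best $kB$ stars. Given $kB$ stars, let $y_S$ be the fraction of the $B$ stars of $S$ that are among them, so that $\sum_Sy_S\le k$. They cover exactly
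\[
B^f\sum_a\Big(1-\prod_{S\ni a}(1-y_S)\Big)
\]
ads. This function of $y$ is non-decreasing, and it is convex along every line that increases one variable and decreases another at the same rate. Its maximum over $\{y\in[0,1]^{*}:\sum_Sy_S\le k\}$, with one coordinate per set, is therefore attained at a $0/1$ point \cite{AS}. So it is at most $(1-1/e+\eta)nB^f$.

The welfare is thus at most $\big((1+\eta)(1-1/e+\eta)+\eta\big)nB^f<(1-1/e+\varepsilon)nB^f$.
\end{proof}

If $c=K=N$ and the contextual graph is an arbitrary symmetric graph with weights in $\{0,1\}$, the optimum of FNE$_{pw}(c)$-r with unit parameters is its clique number. The problem is then NP-hard to approximate within $N^{-1+\varepsilon}$ \cite{Zuckerman}. So reset alone, without a bound on the segments or on the window, does not give a constant ratio.

\section{Conclusions}
Reset allows a mechanism to give up a small part of an allocation without harming the rest. With a constant number of segments, this is enough to make any deterministic algorithm truthful, up to a factor $1-\varepsilon$ and quasi-polynomial time. With a constant window, it gives a ratio close to $1-1/e$ for arbitrary externalities, truthfully in expectation, and no better ratio holds for all windows unless $P=NP$.

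Several questions remain. The degree of the polylogarithmic exponent in Theorems~\ref{thm:red} and~\ref{thm:window} grows quickly with $d$ and $1/\varepsilon$, and we do not know whether polynomial time is possible. Our shifts use the fact that each ad reacts to a single coordinate of each other ad, so contextual graphs of low rank would need a further idea. We also do not know whether Theorem~\ref{thm:lp} has a deterministic counterpart. Finally, Theorem~\ref{thm:hard} concerns pairwise externalities and does not apply to FNE$_{aa}(c)$-r, whose exact threshold on general contextual graphs is still open.

\end{document}
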